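# Lifting Atomic Gradient Flows: The Sharp Regularity Threshold and the Many-Particle Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atomic Gradient Flows (AGFs) minimize a convex functional $\mathcal F(Ku)+\mathcal R(u)$ by moving $n$ weighted extremal points of the unit ball of $\mathcal R$. Amend, Carioni and Zemas proved that the empirical measure of such a flow is a Wasserstein curve of maximal slope, provided that $K$ has two bounded derivatives along geodesics of extremal points.

We show that the true threshold is the Hölder exponent $1/2$. The lifting theorem and its converse hold on every compact metric space of atoms on which $\|Kv-Ku\|^2=o(d(u,v))$ as $v\to u$. For normalized atoms this condition is also necessary. At exponent $1/2$ the particle slope and the Wasserstein slope differ by $O(1/n)$, and we determine the optimal constant.

We then prove that, down to and including exponent $1/2$, many-particle limits of AGFs are curves of maximal slope for the lifted functional with respect to its relaxed slope. This fails for every smaller exponent. We apply the results to deconvolution with $H^{1/2}$ kernels and to total variation denoising.

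## 1. Introduction

The analysis of particle methods for convex problems on measures starts from the fact that the empirical measure of a particle gradient flow is a Wasserstein gradient flow [5, Proposition B.1]. Amend, Carioni and Zemas [1] extended this principle to problems
$$\inf_{u\in\mathcal M}J(u),\qquad J(u):=\mathcal F(Ku)+\mathcal R(u),$$
on a Banach space. Their particles, or *atoms*, range over a compact metric space $(\mathcal B,d_{\mathcal B})$ built from the extremal points of $\{\mathcal R\le1\}$. An *Atomic Gradient Flow* is a metric gradient flow of
$$J_n(\mathbf x):=J\Big(\frac1n\sum_{j=1}^n(c^j)^2u^j\Big),\qquad \mathbf x=(c^j,u^j)_{j=1}^n .$$
Their main result [1, Theorem 5.1] says that $\mathbf x\mapsto\mu_{\mathbf x}:=\frac1n\sum_j\delta_{(c^j,u^j)}$ maps curves of maximal slope for $J_n$ to curves of maximal slope for a lifted functional $\mathcal J$.

That theorem assumes that $\mathcal B$ is geodesic and that $K$ has two bounded derivatives along all geodesics, which is assumption (A8) of [1]. It is noted in [1, Remark 3.12] that Lipschitz continuity of $K$ suffices if one works with weak upper gradients. Both hypotheses exclude basic problems. In one-dimensional total variation denoising, for instance, $K$ is only $1/2$-Hölder in the position of a jump. The limit $n\to\infty$ of the flows is not treated in [1]. The purpose of this paper is to determine how much regularity is needed, both for fixed $n$ and in the limit.

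After fixing the setting in Section 2, we show in Section 3 that the answer is governed by
$$h(u):=\limsup_{v\to u}\frac{\|Kv-Ku\|^2}{d_{\mathcal B}(u,v)}\in[0,+\infty].\tag{1.1}$$
Our main result, Theorem 3.1, states that if $h\equiv0$, then $\mathbf x_t$ is a curve of maximal slope *if and only if* $\mu_{\mathbf x_t}$ is one. No geodesics, convexity or differentiability of $K$ are required. When $\|Ku\|$ is constant on $\mathcal B$, as for convolutions, the condition $h\equiv0$ is necessary as well. Sufficiency follows from Theorem 3.2, an optimal bound of order $h/n$ on the difference of the two slopes.

The obstruction is that a measure can split an atom, while a particle cannot. For the negative distance kernel in Euclidean space this effect is known [3, 9]. It disappears when the particles are labelled by an atomless probability space [7]. We quantify it by sampling one point from each piece of an optimal plan, which is a stratified form of Maurey's empirical method [11]. Averaging $J_n$ against a product measure is already a step in [1, Section 5.2]. The additional ingredient here is a variance estimate, and no localization or semi-discrete duality is needed.

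In Section 4 we let $n\to\infty$. If $K$ is $1/2$-Hölder, every limit of lifted AGFs satisfies the energy dissipation inequality for $\mathcal J$ with its relaxed slope. For merely continuous $K$, the same holds for the time-discrete scheme under an explicit coupling of $n$ and the time step. The passage to the limit follows the stability theory of [13, 4] and, most closely, Fleißner [6]. Our sampling estimate supplies the comparison that this theory requires.

For every $\alpha<1/2$ we then construct an $\alpha$-Hölder problem whose AGFs are stationary and converge to a measure of infinite relaxed slope. Non-convergence caused by trapped particles is known for systems with several species [10, 8]. For the particular kernels $-|z|^q$, mean-field limits towards $L^p$ densities are proved in [12], also for exponents $q<1$, which lie below our threshold. Our example shows that no general theorem of this kind can rest on Hölder continuity alone.

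The results are summarized in the following table.

| Bound on $\Vert Ku-Kv\Vert$ | Lifting for fixed $n$ | Limit $n\to\infty$ |
|---|---|---|
| $o(d_{\mathcal B}^{1/2})$ | exact, in both directions | consistent |
| $O(d_{\mathcal B}^{1/2})$ | slope gap $O(1/n)$, which is optimal | consistent |
| $O(d_{\mathcal B}^{\alpha})$, $\alpha<1/2$ | slope gap can be infinite | can fail |

Section 5 contains two examples. For deconvolution, the regularity required of the kernel drops from $H^2$ to $H^{1/2}$, which is optimal in the Sobolev scale. For total variation denoising, we exhibit stationary staircases at which the slope gap is exactly of order $1/n$. We do not address uniqueness of the limit flow or its long-time behavior.

## 2. Setting and Preliminaries

Let $\mathcal M$ be the dual of a separable Banach space, $Y$ a real Hilbert space, $K:\mathcal M\to Y$ linear, and $\mathcal R$ convex and positively one-homogeneous. We fix a nonempty weak\*-closed subset $\mathcal B$ of the weak\*-closure of $\operatorname{Ext}\{\mathcal R\le1\}$, and a metric $d_{\mathcal B}$ inducing its weak\*-topology. We assume throughout:

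- **(H1)** $(\mathcal B,d_{\mathcal B})$ is compact and $K:\mathcal B\to Y$ is norm-continuous.
- **(H2)** $\mathcal F:Y\to\mathbb R$ is twice Fréchet differentiable.
- **(H3)** $\mathcal R(\sum_j\alpha^ju^j)=\sum_j\alpha^j$ for all finite families $\alpha^j\ge0$, $u^j\in\mathcal B$.

Here (H1) and (H2) follow from (A1)–(A5) of [1], and (H3) is the identity through which (A6)–(A7) are used there. We set $h=0$ at isolated points of $\mathcal B$.

Fix $L>0$ and put $\Omega:=[0,L]\times\mathcal B$. We use the metrics
$$d_\Omega^2\big((c,u),(b,v)\big):=|c-b|^2+d_{\mathcal B}^2(u,v),\qquad d_n^2(\mathbf x,\mathbf z):=\frac1n\sum_{j=1}^nd_\Omega^2(x^j,z^j)$$
on $\Omega$ and $\Omega^n$, and the Wasserstein distance $\mathcal W_2$ on the compact space $\mathcal P(\Omega)$. Let $\Phi(c,u):=c^2Ku$ and $y_\nu:=\int\Phi\,d\nu$. The lifted functional is
$$\mathcal J(\nu):=\mathcal F(y_\nu)+\int_\Omega c^2\,d\nu(c,u),$$
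and (H3) gives $J_n(\mathbf x)=\mathcal J(\mu_{\mathbf x})$.

The map $\nu\mapsto y_\nu$ is continuous. Hence $\mathcal J$ is continuous and $\mathcal Y:=\{y_\nu:\nu\in\mathcal P(\Omega)\}$ is compact and convex. We write $E:=\max\mathcal J-\min\mathcal J$ and $\Lambda:=\max_{\mathcal B}\|Ku\|$, and note that
$$\|\Phi(b,v)-\Phi(c,u)\|\le c^2\|Kv-Ku\|+2L\Lambda|b-c|.\tag{2.1}$$

**Definition 2.1** (Slopes and curves of maximal slope). Let $\phi$ be a continuous function on a metric space. Its *local slope* is
$$|\partial\phi|(x):=\limsup_{z\to x}\frac{(\phi(x)-\phi(z))^+}{d(x,z)},$$
and its *relaxed slope* $|\partial^-\phi|$ is the lower semicontinuous envelope of $|\partial\phi|$. A locally absolutely continuous curve $\gamma$, defined on $[0,T]$ or $[0,\infty)$, is a *curve of maximal slope* for $\phi$ with respect to $g$ if $\phi\circ\gamma$ is nonincreasing and
$$(\phi\circ\gamma)'(t)\le-\tfrac12|\gamma'|^2(t)-\tfrac12g^2(\gamma_t)\quad\text{for a.e. }t.\tag{2.2}$$
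Here $|\gamma'|$ is the metric derivative. Unless stated otherwise, $g=|\partial\phi|$.

**Remark 2.2.** The local slope is always a weak upper gradient [2, Theorem 1.2.5]. If $\phi$ is Lipschitz, it is a strong upper gradient. Indeed, $\phi\circ\gamma$ is then absolutely continuous, and one-sided difference quotients in the direction of descent give $|(\phi\circ\gamma)'|\le|\partial\phi|(\gamma)|\gamma'|$ a.e. Under (A8), $K$ is Lipschitz on $\mathcal B$, and so are $J_n$ and $\mathcal J$. In that case Definition 2.1 agrees with the definition in [1].

**Definition 2.3** (AGFs). A *discrete solution* with step $\tau>0$ is a curve $\bar{\mathbf x}_t:=\mathbf x_{\lfloor t/\tau\rfloor}$, where $\mathbf x_0\in\Omega^n$ and
$$\mathbf x_{i+1}\in\operatorname*{arg\,min}_{\mathbf z\in\Omega^n}\Big\{J_n(\mathbf z)+\frac{d_n^2(\mathbf x_i,\mathbf z)}{2\tau}\Big\}.$$
An *AGF* starting at $\mathbf x_0$ is a pointwise limit of such curves along a sequence $\tau\to0$.

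Minimality and the Cauchy–Schwarz inequality give
$$\sum_i\frac{d_n^2(\mathbf x_i,\mathbf x_{i+1})}\tau\le2E,\qquad d_n(\bar{\mathbf x}_s,\bar{\mathbf x}_t)\le\sqrt{2E(|t-s|+\tau)}.\tag{2.3}$$
Thus AGFs exist from every initial point, and the convergence defining them is locally uniform.

**Lemma 2.4** (Empirical measures).

(i) *One has $\mathcal W_2(\mu_{\mathbf x},\mu_{\mathbf z})\le d_n(\mathbf x,\mathbf z)$, with equality for all $\mathbf z$ in a neighborhood of $\mathbf x$. Consequently $|\partial J_n|(\mathbf x)\le|\partial\mathcal J|(\mu_{\mathbf x})$, and an absolutely continuous curve $\mathbf x_t$ has the same metric derivative as $\mu_{\mathbf x_t}$.*

(ii) *Every locally absolutely continuous curve $\mu_t$ in $\{\mu_{\mathbf x}:\mathbf x\in\Omega^n\}$ equals $\mu_{\mathbf x_t}$ for some locally absolutely continuous curve $\mathbf x_t$.*

*Proof.* (i) The inequality follows by matching $x^j$ with $z^j$. If $\mathbf z$ is close to $\mathbf x$, then $x^j$ is a nearest point to $z^j$ in the support of $\mu_{\mathbf x}$, even when some of the $x^j$ coincide. Every transport plan then costs at least $d_n^2(\mathbf x,\mathbf z)$.

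(ii) By Birkhoff's theorem, the distance between two $n$-point empirical measures is attained by a permutation. We can therefore label $\mu_t$ successively at the times $t\in2^{-m}\mathbb N_0$, so that consecutive labellings realize $\mathcal W_2$. At these times $d_n(\mathbf x^m_s,\mathbf x^m_t)\le\int_s^t|\mu'|$. By compactness, a diagonal subsequence converges at all dyadic times. The limit satisfies the same bound, and its continuous extension is the required curve. ∎

## 3. Relating the gradient flows

This section contains the main result. Since $h\equiv0$ for Lipschitz $K$, part (i) includes [1, Theorem 5.1].

**Theorem 3.1.** *Assume (H1)–(H3), and let $n\ge1$.*

(i) *Suppose that $h\equiv0$. A locally absolutely continuous curve $\mathbf x_t$ is a curve of maximal slope for $J_n$ if and only if $\mu_{\mathbf x_t}$ is a curve of maximal slope for $\mathcal J$. Every curve of maximal slope for $\mathcal J$ consisting of $n$-point empirical measures arises in this way.*

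(ii) *Suppose that $\|Ku\|$ is constant on $\mathcal B$ and that $h\not\equiv0$. For $\mathcal F=\frac12\|\cdot\|^2$ there is a curve of maximal slope for $J_n$ whose lifting violates (2.2) at every time.*

Part (i) follows from a comparison of slopes. With the convention $0\cdot\infty=0$, set
$$\eta(\mathbf x):=\Big(\frac1n\sum_{j=1}^n(c^j)^8\,h(u^j)^2\Big)^{1/2}.$$

**Theorem 3.2** (Slope gap). *Assume (H1)–(H3). If $\eta(\mathbf x)<\infty$, then*
$$|\partial J_n|(\mathbf x)\le|\partial\mathcal J|(\mu_{\mathbf x})\le|\partial J_n|(\mathbf x)+\frac{\|\nabla^2\mathcal F(y_{\mu_{\mathbf x}})\|}{2n}\,\eta(\mathbf x).\tag{3.1}$$
*For every $n$, the constant $\frac1{2n}$ is optimal.*

*Proof of Theorem 3.1(i).* The curves $\mathbf x_t$ and $\mu_{\mathbf x_t}$ have the same energy by (H3), the same speed by Lemma 2.4(i), and the same slope by (3.1). Hence (2.2) is the same inequality for both. The last assertion follows from Lemma 2.4(ii). ∎

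### 3.1 The slope gap

We first replace an arbitrary competitor $\nu$ by a random configuration of $n$ particles.

**Lemma 3.3** (Sampling). *Let $\mathbf x\in\Omega^n$, $\nu\in\mathcal P(\Omega)$, $W:=\mathcal W_2(\mu_{\mathbf x},\nu)$ and $y:=y_{\mu_{\mathbf x}}$. There is a random point $\mathbf Z\in\Omega^n$ such that, with*
$$w:=y_{\mu_{\mathbf Z}}-y,\qquad V:=\frac1n\sum_{j=1}^n\mathbb E\|\Phi(Z^j)-\Phi(x^j)\|^2,$$
*one has*
$$\mathbb E\,d_n^2(\mathbf x,\mathbf Z)=W^2,\qquad\mathbb E\|w\|^2\le V,\qquad\mathbb E\|w-\mathbb Ew\|^2\le\frac Vn,\tag{3.2}$$
$$\mathbb EJ_n(\mathbf Z)-\mathcal J(\nu)=\mathbb E\mathcal F(y+w)-\mathcal F(y+\mathbb Ew).\tag{3.3}$$

*Proof.* Let $\gamma$ be an optimal plan from $\mu_{\mathbf x}$ to $\nu$, and put $\nu_j:=\gamma(\{x^j\}\times\cdot)/\mu_{\mathbf x}(\{x^j\})$. Then $\gamma=\frac1n\sum_j\delta_{x^j}\otimes\nu_j$, also in the presence of repeated points. Take independent $Z^j$ with laws $\nu_j$.

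The identity in (3.2) computes the cost of $\gamma$. Since $\mathbb E\mu_{\mathbf Z}=\nu$, we have $y+\mathbb Ew=y_\nu$ and the regularization terms cancel, which gives (3.3). Finally, $w$ is the average of the independent vectors $\Phi(Z^j)-\Phi(x^j)$. The two inequalities in (3.2) follow from convexity of $\|\cdot\|^2$ and additivity of variances. ∎

*Proof of Theorem 3.2.* The lower bound is in Lemma 2.4(i). For the upper bound we may assume $s:=|\partial J_n|(\mathbf x)<\infty$. We use the notation of Lemma 3.3 and let $W\to0$ with $\mathbf x$ fixed.

We need an elementary observation. Let $\psi$ be a bounded function on a metric space with $\psi(x)=0$ and $\limsup_{z\to x}\psi(z)/d(x,z)\le a$, where $0\le a<\infty$. Then for every $\varepsilon>0$ there is $C_\varepsilon$ such that
$$\psi(z)\le(a+\varepsilon)\,d(x,z)+C_\varepsilon d^2(x,z)\quad\text{for all }z.\tag{3.4}$$
Applying this to $J_n(\mathbf x)-J_n(\cdot)$ and taking expectations gives
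$$J_n(\mathbf x)-\mathbb EJ_n(\mathbf Z)\le sW+o(W).\tag{3.5}$$
By (2.1), we can also apply (3.4) to $\|\Phi(\cdot)-\Phi(x^j)\|^2$ with $a=(c^j)^4h(u^j)$. Averaging over $j$ and using the Cauchy–Schwarz inequality, we obtain
$$V\le\eta(\mathbf x)W+o(W).\tag{3.6}$$

Set $H:=\nabla^2\mathcal F(y)$. By (H2),
$$\mathcal F(y+\xi)=\mathcal F(y)+(\nabla\mathcal F(y),\xi)+\tfrac12(H\xi,\xi)+r(\xi),\qquad r(\xi)=o(\|\xi\|^2).$$
The linear terms cancel in (3.3), so
$$\mathbb EJ_n(\mathbf Z)-\mathcal J(\nu)=\tfrac12\mathbb E\big(H(w-\mathbb Ew),w-\mathbb Ew\big)+\mathbb Er(w)-r(\mathbb Ew).$$

Both remainders are $o(W)$. For the last one, this follows from $\|\mathbb Ew\|^2\le V=O(W)$. For the other, fix $\varepsilon>0$. As a function of $\mathbf Z$, the quantity $|r(w)|-\varepsilon\|w\|^2$ is bounded on $\Omega^n$ and nonpositive near $\mathbf x$. It is therefore at most $C_\varepsilon d_n^2(\mathbf x,\mathbf Z)$, whence $\mathbb E|r(w)|\le\varepsilon V+C_\varepsilon W^2$.

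By (3.2) and (3.6), we conclude that
$$\mathbb EJ_n(\mathbf Z)-\mathcal J(\nu)\le\frac{\|H\|}{2n}\eta(\mathbf x)W+o(W).$$
Adding (3.5) and dividing by $W$ proves (3.1).

For optimality, take $L=1$, the total variation norm on $M([-1,1])$, and $\mathcal B=\{\delta_a\}$ with $d_{\mathcal B}(\delta_a,\delta_{a'})=|a-a'|$. Let
$$K\delta_a:=\big(1,|a|,\operatorname{sgn}(a)|a|^{1/2}\big),\qquad\mathcal F(y):=\tfrac12y_3^2-y_1-\tfrac1{2n}y_2 .$$
Choose $x^1=(1,\delta_0)$ and $x^j=(0,\delta_0)$ for $j\ge2$. Then $\|H\|=1$ and $\eta(\mathbf x)=n^{-1/2}$. For $\mathbf z=(b^j,\delta_{a^j})_j$,
$$J_n(\mathbf z)=\frac{((b^1)^4-(b^1)^2)|a^1|}{2n^2}+O\Big(\sum_{j\ge2}(b^j)^2\Big)=O\big(d_n^2(\mathbf x,\mathbf z)\big),$$
so $|\partial J_n|(\mathbf x)=0$. Splitting the first particle equally between $(1,\delta_{\pm r})$ lowers $\mathcal J$ by $r/(2n^2)$, at distance at most $r/\sqrt n$. Thus the upper bound in (3.1) is attained. ∎

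### 3.2 Necessity of the condition

*Proof of Theorem 3.1(ii).* Here $\|Ku\|=\Lambda$ on $\mathcal B$. Choose $u_0$ with $h(u_0)>0$, and for $c\in(0,L]$ let
$$\mathbf x(c):=\big((c,u_0),(0,u_0),\dots,(0,u_0)\big),\qquad g(c):=\frac{\Lambda^2c^4}{2n^2}+\frac{c^2}n .$$
For every $\mathbf z=(b^j,v^j)_j$ we have $|J_n(\mathbf z)-g(b^1)|\le C\sum_{j\ge2}(b^j)^2$. Hence $|\partial J_n|(\mathbf x(c))=\sqrt n\,g'(c)$.

The solution of $c_t'=-ng'(c_t)$ with $c_0=L$ stays positive. Along $\mathbf x(c_t)$, both the speed and the slope equal $\sqrt n\,g'(c_t)$, and the energy has derivative $-ng'(c_t)^2$. So (2.2) holds with equality at every time.

The lifting has the same energy and speed, so it suffices to show that its slope is strictly larger. Fix $\theta\ge0$. For $v$ near $u_0$, put $r:=d_{\mathcal B}(u_0,v)$ and $b:=c-\theta r$. Obtain $\nu$ from $\mu_{\mathbf x(c)}$ by splitting the first particle equally between $(b,u_0)$ and $(b,v)$. By the parallelogram identity,
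$$\mathcal J(\nu)=g(b)-\frac{b^4}{8n^2}\|Kv-Ku_0\|^2,\qquad\mathcal W_2^2(\mu_{\mathbf x(c)},\nu)\le\frac{r^2}n\Big(\theta^2+\frac12\Big).$$
Letting $v\to u_0$ along a sequence realizing $h(u_0)$ gives
$$|\partial\mathcal J|(\mu_{\mathbf x(c)})\ge\sqrt n\,\frac{\theta g'(c)+c^4h(u_0)/(8n^2)}{\sqrt{\theta^2+1/2}}.$$
Optimizing in $\theta$, we find
$$|\partial\mathcal J|^2(\mu_{\mathbf x(c)})\ge|\partial J_n|^2(\mathbf x(c))+\frac{c^8h(u_0)^2}{32n^3}.$$
The last term is positive, and it is infinite if $h(u_0)=\infty$. ∎

## 4. The many-particle limit

In this section we also assume

- **(H4)** $M:=\sup_{y\in\mathcal Y}\|\nabla^2\mathcal F(y)\|<\infty$,

which holds for every $\mathcal F\in C^2$. The roughness of $K$ at scale $\tau>0$ is measured by
$$\kappa(\tau):=\sup_{u,v\in\mathcal B}\frac{\|Ku-Kv\|^2}{\tau+d_{\mathcal B}^2(u,v)/\tau},\qquad\kappa_0:=\limsup_{\tau\to0}\kappa(\tau).$$
One always has $\kappa(\tau)\le4\Lambda^2/\tau$. If $K$ is $\alpha$-Hölder on $\mathcal B$ with $\alpha\le1$, then $\kappa(\tau)\le C\tau^{2\alpha-1}$, because $s^{2\alpha}\le1+s^2$. If $\|Ku-Kv\|^2=o(d_{\mathcal B}(u,v))$ uniformly, then $\kappa_0=0$, because the denominator dominates both $2d_{\mathcal B}$ and $d_{\mathcal B}^2/\tau$.

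**Theorem 4.1.** *Assume (H1)–(H4). Let $\mathbf x^k:[0,\infty)\to\Omega^{n_k}$ be a sequence of curves satisfying one of the following conditions:*

(a) *they are discrete solutions with steps $\tau_k\to0$, and $\kappa(\tau_k)/n_k\to0$;*

(b) *they are AGFs, and $\kappa_0/n_k\to0$;*

(c) *they are curves of maximal slope for $J_{n_k}$, and $(\sup h)/n_k\to0$.*

*Then a subsequence of $\mu^k_t:=\mu_{\mathbf x^k_t}$ converges locally uniformly in $\mathcal W_2$. Every limit $\mu_t$ is locally absolutely continuous and satisfies*
$$\mathcal J(\mu_t)+\frac12\int_s^t\Big(|\mu'|^2(r)+|\partial^-\mathcal J|^2(\mu_r)\Big)dr\le\mathcal J(\mu_s)\qquad\text{for all }0\le s\le t.\tag{4.1}$$
*In particular, it is a curve of maximal slope for $\mathcal J$ with respect to $|\partial^-\mathcal J|$.*

For $1/2$-Hölder $K$, all three quotients tend to zero whenever $n_k\to\infty$, with no relation between $n_k$ and $\tau_k$. For $\alpha$-Hölder $K$, the coupling in (a) holds if $n_k\tau_k^{1-2\alpha}\to\infty$. For merely continuous $K$, it holds if $n_k\tau_k\to\infty$.

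If $|\partial\mathcal J|$ is lower semicontinuous, it coincides with the relaxed slope. Under the hypotheses of [1], $\mathcal J$ is geodesically $\lambda$-convex [1, Proposition 4.10], so $|\partial\mathcal J|$ is a lower semicontinuous strong upper gradient [2, Corollary 2.4.10]. The limits are then gradient flows in exactly the sense of [1]. Section 5.1 gives a much rougher class with the same property.

The exponent $1/2$ cannot be lowered.

**Theorem 4.2.** *For every $\alpha\in(0,\frac12)$ there is a problem satisfying (H1)–(H4), with quadratic $\mathcal F$, with $\mathcal B$ isometric to $[0,1]$ and with $K$ $\alpha$-Hölder on $\mathcal B$, and there are points $\mathbf x^n\in\Omega^n$, such that:*

(i) *the only AGF starting at $\mathbf x^n$ is constant, and it is a curve of maximal slope for $J_n$;*

(ii) *$\mu_{\mathbf x^n}$ converges to a measure $\mu_*$ with $|\partial^-\mathcal J|(\mu_*)=+\infty$.*

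*In particular, the limit curve violates (4.1) for all $s<t$.*

### 4.1 Passing to the limit

For $\sigma>0$, set
$$\mathcal J_\sigma(\mu):=\min_\nu\Big\{\mathcal J(\nu)+\frac{\mathcal W_2^2(\mu,\nu)}{2\sigma}\Big\},\qquad D_\sigma:=\frac{\mathcal J-\mathcal J_\sigma}\sigma\ge0 .$$
The next lemma shows that one step of the particle scheme is almost as effective as one step of the lifted scheme.

**Lemma 4.3** (One-step comparison). *Let $\epsilon:=\frac Mn\big(2L^4\kappa(\tau)+8L^2\Lambda^2\tau\big)$ and $\sigma:=\tau/(1+\epsilon)$. For every $\mathbf x\in\Omega^n$,*
$$\min_{\mathbf z}\Big\{J_n(\mathbf z)+\frac{d_n^2(\mathbf x,\mathbf z)}{2\tau}\Big\}\le\mathcal J_\sigma(\mu_{\mathbf x})+\epsilon\tau .$$

*Proof.* Apply Lemma 3.3 to an arbitrary $\nu$. By (2.1) and the definition of $\kappa$,
$$V\le2L^4\kappa(\tau)\big(\tau+W^2/\tau\big)+8L^2\Lambda^2W^2 .$$
Expand $\mathcal F$ around $y+\mathbb Ew$ along segments in $\mathcal Y$. By (H4), (3.2) and (3.3),
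$$\mathbb EJ_n(\mathbf Z)-\mathcal J(\nu)\le\frac{MV}{2n}\le\epsilon\Big(\tau+\frac{W^2}{2\tau}\Big).$$
Therefore
$$\mathbb E\Big[J_n(\mathbf Z)+\frac{d_n^2(\mathbf x,\mathbf Z)}{2\tau}\Big]\le\mathcal J(\nu)+\frac{W^2}{2\sigma}+\epsilon\tau .$$
The minimum over $\mathbf z$ is at most this expectation. Minimizing over $\nu$ concludes the proof. ∎

We also use the following known consequence of De Giorgi's variational interpolation, cf. [6].

**Lemma 4.4.** *If $\nu^k\to\mu$ and $\sigma_k\to0$, then $\liminf_kD_{\sigma_k}(\nu^k)\ge\frac12|\partial^-\mathcal J|^2(\mu)$.*

*Proof.* Let $\nu_r$ attain the minimum defining $\mathcal J_r(\nu)$. By [2, Theorem 3.1.4 and Lemma 3.1.3],
$$\mathcal J(\nu)-\mathcal J_\sigma(\nu)=\int_0^\sigma\frac{\mathcal W_2^2(\nu,\nu_r)}{2r^2}\,dr,\qquad|\partial\mathcal J|(\nu_r)\le\frac{\mathcal W_2(\nu,\nu_r)}r .$$
Moreover $\mathcal W_2^2(\nu,\nu_r)\le2Er$. Hence $2D_\sigma(\nu)$ is at least the infimum of $|\partial\mathcal J|^2$ over the closed ball of radius $\sqrt{2E\sigma}$ around $\nu$, which implies the claim. ∎

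*Proof of Theorem 4.1.* (a) Let $\epsilon_k$ and $\sigma_k$ be as in Lemma 4.3. Both tend to zero. Omitting the index $k$, let $\nu_i$ be the empirical measure of the $i$-th iterate. Lemmas 4.3 and 2.4(i) give
$$\mathcal J(\nu_{i+1})+\frac{\mathcal W_2^2(\nu_i,\nu_{i+1})}{2\tau}+\sigma D_\sigma(\nu_i)\le\mathcal J(\nu_i)+\epsilon\tau .$$
Define $v_k:=\mathcal W_2(\nu_i,\nu_{i+1})/\tau$ on $[i\tau,(i+1)\tau)$, and put $s_k:=\tau\lfloor s/\tau\rfloor$ and $t_k:=\tau\lfloor t/\tau\rfloor$. Summation yields
$$\mathcal J(\mu^k_t)+\int_{s_k}^{t_k}\Big(\frac{v_k^2(r)}2+\frac{D_{\sigma_k}(\mu^k_r)}{1+\epsilon_k}\Big)dr\le\mathcal J(\mu^k_s)+\epsilon_kt.\tag{4.2}$$

By (2.3) and the Arzelà–Ascoli argument, a subsequence of $\mu^k$ converges locally uniformly. Along any convergent subsequence, (2.3) allows us to assume also that $v_k\rightharpoonup v$ in $L^2(0,\infty)$. Since $\mathcal W_2(\mu^k_s,\mu^k_t)\le\int_{s_k}^{t_k}v_k$, the limit $\mu$ is locally absolutely continuous with $|\mu'|\le v$.

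We pass to the limit in (4.2) using continuity of $\mathcal J$, weak lower semicontinuity of the $L^2$ norm, Lemma 4.4 and Fatou's lemma. This gives (4.1), and differentiating it gives (2.2).

(b) Choose a discrete solution within distance $1/k$ of $\mathbf x^k$ on $[0,k]$, with step $\tau_k\le1/k$ so small that $\kappa(\tau_k)\le\kappa_0+1/k$. Then apply (a).

(c) Put $\epsilon_k:=ML^4\sup h/(2n_k)$. Since the energy is nonincreasing, (2.2) can be integrated. Together with Lemma 2.4(i) and Theorem 3.2, it gives
$$\mathcal J(\mu^k_t)+\frac12\int_s^t\Big(|(\mu^k)'|^2(r)+\big[(|\partial\mathcal J|(\mu^k_r)-\epsilon_k)^+\big]^2\Big)dr\le\mathcal J(\mu^k_s).$$
In particular $\int_0^\infty|(\mu^k)'|^2\le2E$. We conclude as in (a), using the definition of $|\partial^-\mathcal J|$ in place of Lemma 4.4. ∎

### 4.2 Failure below the threshold

The construction combines two features. Narrow traps hold individual particles in place. A rougher repulsive interaction prevents the same traps from holding a measure that is allowed to split.

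Fix $\alpha\in(0,\frac12)$ and put $\beta:=1-2\alpha$. Take $L=1$, $\mathcal M=M([0,1])$, $\mathcal R=\|\cdot\|_{TV}$, and $\mathcal B=\{\delta_a\}$, identified isometrically with $[0,1]$.

Let $G(r):=e^{-r^{2\alpha}}$. Since $G(|\cdot|)$ is the characteristic function of a symmetric stable law, there is a map $\psi_0$ into a Hilbert space $Y_0$ with $(\psi_0(a),\psi_0(a'))=G(|a-a'|)$. We have $\|\psi_0(a)-\psi_0(a')\|^2\le2|a-a'|^{2\alpha}$ and
$$\frac{2\alpha}e\,r^{-\beta}\le-G'(r)\le r^{-\beta}\qquad\text{for }0<r\le1.\tag{4.3}$$

For $i\ge1$, let $a_i:=2^{-i}$ and $\ell_i:=2^{-(4+2/\beta)i}$. The intervals $I_i:=[a_i-2\ell_i,a_i+2\ell_i]\subset(0,1)$ are pairwise disjoint. Let $\vartheta(s):=\min\{1+|s|,(4-2|s|)^+\}$, which is $2$-Lipschitz with values in $[0,2]$, and set
$$\psi_i(a):=\ell_i^{1/2-\beta/4}\,\vartheta\Big(\frac{a-a_i}{\ell_i}\Big).$$
Then $\psi_i$ is supported in $I_i$ and $|\psi_i(a)-\psi_i(a')|^2\le4\ell_i^{\beta/2}|a-a'|^{2\alpha}$. Hence
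$$K\delta_a:=\big(1,\psi_0(a),(\psi_i(a))_{i\ge1}\big)\in Y:=\mathbb R\times Y_0\times\ell^2$$
is $\alpha$-Hölder in $a$. We extend $K$ to $\mathcal M$ by integration.

Finally, let $\mathcal F(y):=\frac12\|y-f\|^2$ with $f:=(\Gamma,0,0)$ and $\Gamma:=2+\Lambda^2$. Assumptions (H1)–(H4) hold. If $\rho$ denotes the second marginal of $c^2\nu$ and $m$ its mass, then
$$\mathcal J(\nu)=\frac12(m-\Gamma)^2+m+\frac12\iint G(|a-a'|)\,d\rho\,d\rho+\frac12\sum_{i\ge1}\Big(\int\psi_i\,d\rho\Big)^2.\tag{4.4}$$
The proof of the following estimate is deferred to Appendix A.

**Lemma 4.5.** *There is a constant $C_\alpha$ such that, for all $\nu\in\mathcal P(\Omega)$ and $r\in(0,\frac12]$,*
$$|\partial\mathcal J|(\nu)\ge\frac\alpha{16e}\,\rho([0,r])^3(2r)^{-\beta}-C_\alpha .$$

*Proof of Theorem 4.2.* Let $\mathbf x^n:=(1,a_{n+j})_{j=1}^n$. We expand $J_n(\mathbf z)$ for $\mathbf z=(b^j,s^j)_j$ near $\mathbf x^n$.

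The derivative with respect to the $j$-th weight at $\mathbf x^n$ is
$$\frac2n\Big(1+\big(y_{\mu_{\mathbf x^n}}-f,K\delta_{a_{n+j}}\big)\Big)\le\frac2n(1+\Lambda^2-\Gamma)=-\frac2n .$$
The positions are at mutual distance at least $4^{-n}$. By (4.3), the $G$-term in (4.4) is smooth near $\mathbf x^n$, and its derivative in $s^j$ at $\mathbf x^n$ has modulus at most $4^{n\beta}/n$. The last term in (4.4) equals
$$\frac1{2n^2}\sum_j(b^j)^4\,\ell_{n+j}^{1-\beta/2}\Big(1+\frac{|s^j-a_{n+j}|}{\ell_{n+j}}\Big)^2 .$$
Since $b^j\le1$, it follows that
$$J_n(\mathbf z)-J_n(\mathbf x^n)\ge\sum_j\Big[\frac2n(1-b^j)+\Big(\frac{\ell_{n+j}^{-\beta/2}}{n^2}-\frac{4^{n\beta}}n\Big)|s^j-a_{n+j}|\Big]-C_n\,d_n^2(\mathbf x^n,\mathbf z).$$

Now $\ell_{n+j}^{-\beta/2}\ge2^n4^{n\beta}>n4^{n\beta}$, so $\mathbf x^n$ is a strict local minimizer and its slope vanishes. For small $\tau$ it is also the unique minimizer in a discrete step started at $\mathbf x^n$, since outside a fixed neighborhood the distance penalty exceeds $E$. This proves (i).

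Clearly $\mu_{\mathbf x^n}\to\mu_*:=\delta_{(1,0)}$. If $\nu\to\mu_*$, then $\rho([0,r])\to1$ for every $r>0$. Lemma 4.5 thus gives $|\partial^-\mathcal J|(\mu_*)\ge\frac\alpha{16e}(2r)^{-\beta}-C_\alpha$. Letting $r\to0$ proves (ii). ∎

## 5. Examples

### 5.1 Deconvolution of measures

Let $\mathcal M=M(\mathbb T^d)$, $\mathcal R=\|\cdot\|_{TV}$, $\mathcal B=\{\delta_a\}\cong\mathbb T^d$, and $K\mu:=\chi*\mu\in L^2(\mathbb T^d)$ with $\chi\in L^2$. Then $\|K\delta_a\|$ is constant. By Theorem 3.1, the lifting theorem holds for all fidelities **if and only if**
$$\|\chi(\cdot-z)-\chi\|_{L^2}^2=o(|z|)\quad\text{as }z\to0.\tag{5.1}$$
For comparison, (A8) requires $\chi\in H^2$, and Lipschitz continuity requires $\chi\in H^1$.

Condition (5.1) holds for every $\chi\in H^{1/2}$, by dominated convergence in
$$\frac{\|\chi(\cdot-z)-\chi\|_{L^2}^2}{|z|}\le\sum_{\xi\in\mathbb Z^d}|\hat\chi(\xi)|^2\min\{4\pi|\xi|,\,4\pi^2|\xi|^2|z|\}.$$
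It fails for the box kernel $\chi(a)=\mathbf 1_{[0,1/2]}(a_1)$, which has $h\equiv2$ and belongs to $H^s$ for every $s<\frac12$.

**Proposition 5.1.** *Let $\chi,f\in H^{1/2}(\mathbb T^d)$ and $\mathcal F=\frac12\|\cdot-f\|^2$. Then $|\partial\mathcal J|$ is a lower semicontinuous strong upper gradient. All liftings of AGFs, and all their many-particle limits, are curves of maximal slope with respect to it.*

*Proof.* Since $\sum_\xi|\xi||\hat\chi|(|\hat\chi|+|\hat f|)<\infty$, the functions $(K\delta_a,K\delta_{a'})$ and $(K\delta_a,f)$ are $C^1$. Thus $\mathcal J(\nu)=\iint U\,d\nu\,d\nu$ with $U\in C^1(\Omega\times\Omega)$. In particular $\mathcal J$ is Lipschitz, so its slope is a strong upper gradient by Remark 2.2.

Given $\nu_0,\nu_1$ at distance $W$, write an optimal coupling as $(X,X+\Xi)$ with $\mathbb E|\Xi|^2=W^2$. Let $\nu_t$ be the law of $X+t\Xi$, and put $\varphi(t):=\mathcal J(\nu_t)$. Since $\mathcal W_2(\nu_0,\nu_t)\le tW$, we have $\varphi'(0)\ge-|\partial\mathcal J|(\nu_0)W$.

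For every $\varepsilon>0$, uniform continuity gives $|\nabla U(p)-\nabla U(q)|\le\varepsilon+C_\varepsilon\operatorname{dist}(p,q)$. Hence $|\varphi'(t)-\varphi'(0)|\le2\varepsilon W+2C_\varepsilon W^2$, and
$$\mathcal J(\nu_0)-\mathcal J(\nu_1)\le\big(|\partial\mathcal J|(\nu_0)+2\varepsilon\big)W+2C_\varepsilon W^2 .$$
By continuity of $\mathcal J$, this remains true with $|\partial^-\mathcal J|(\nu_0)$ in place of $|\partial\mathcal J|(\nu_0)$. Letting $\nu_1\to\nu_0$ and then $\varepsilon\to0$ shows that the two slopes coincide.

Finally, $\kappa_0=0$ by (5.1). Theorem 4.1(b) therefore applies to every sequence of AGFs, including constant sequences. ∎

### 5.2 One-dimensional total variation denoising

We use the setting of [1, Section 6.2] on a rescaled interval. Let $\mathcal M=L^\infty(-1,5)$, let $\mathcal R(u)=|Du|(-1,5)$ for $u$ vanishing outside $[0,4]$, and let $\mathcal R=+\infty$ otherwise. Let $K$ be the inclusion into $L^2$, and take
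$$\mathcal B:=\big\{u_a=\tfrac12\mathbf 1_{[a,4]}:a\in[0,2]\big\},\qquad d_{\mathcal B}(u_a,u_{a'}):=|a-a'| .$$
Then $\|Ku_a-Ku_{a'}\|^2=\frac14|a-a'|$, so $h\equiv\frac14$. With $\mathcal F=\frac12\|\cdot-f\|^2$, assumptions (H1)–(H4) hold, and Theorem 4.1 applies as $n\to\infty$ for every $f\in L^2$. The lifting theorem nevertheless fails for each fixed $n$.

**Proposition 5.2.** *Let $L=2$ and $f(s)=s/2$. For every $n$ there are $\lambda\in(1,2)$ and $\mathbf x\in\Omega^n$ with*
$$|\partial J_n|(\mathbf x)=0,\qquad\frac{\lambda^2}{8\sqrt3\,n}\le|\partial\mathcal J|(\mu_{\mathbf x})\le\frac{\lambda^2}{8n}.$$

*Proof.* By the intermediate value theorem, there is $\lambda\in(1,2)$ with $(4-\lambda)^2-\lambda^2/(4n^2)=8$. Set $c^j:=\sqrt\lambda$ and $a^j:=(j-\frac12)\lambda/n$. Then $y:=y_{\mu_{\mathbf x}}$ is a staircase with jumps of height $m:=\lambda/(2n)$ at the $a^j$, and $J_n$ is smooth near $\mathbf x$.

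The derivative in $a^j$ vanishes because $f(a^j)$ is the midpoint of the jump. Moreover, $y-f$ has mean zero between consecutive jumps. The derivative in $c^j$ is therefore a multiple of
$$1+\frac12\int_{a^j}^4(y-f)\,ds=1+\frac18\Big(\frac{\lambda^2}{4n^2}-(4-\lambda)^2\Big)=0 .$$
Thus $|\partial J_n|(\mathbf x)=0$, and the upper bound is (3.1).

For the lower bound, spread each particle uniformly over $[a^j-r,a^j+r]$, keeping its weight. This moves the measure by at most $r/\sqrt3$, leaves the regularization term unchanged, and turns each jump into a linear ramp. The fidelity decreases by
$$n\Big(\frac{m^2r}4-\frac{m^2r}{12}\Big)+O(r^2)=\frac{\lambda^2r}{24n}+O(r^2).$$
Dividing by $r/\sqrt3$ and letting $r\to0$ concludes the proof. ∎

## A. Appendix: Proof of Lemma 4.5

**Step 1: a spreading deformation.** Choose random variables $(C,X,S)$ such that $(C,X)$ has law $\nu$, $S$ is uniform on $(0,1)$, and $X$ is a nondecreasing function of $S$. To construct them, apply the quantile function of the second marginal of $\nu$ to $S$, and then draw $C$ from its conditional law. Let $(C',X',S')$ be an independent copy.

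For $t\in[0,\frac12]$, put $X_t:=(1-t)X+tS$. Let $\nu_t$ be the law of $(C,X_t)$, and $\rho_t$ the second marginal of $c^2\nu_t$. Then $\mathcal W_2(\nu,\nu_t)\le t$, and the mass $m$ in (4.4) does not depend on $t$.

With $T:=|S-S'|$, monotonicity gives
$$\Delta_t:=|X_t-X_t'|=(1-t)\Delta_0+tT .$$
For $t>0$ we set $\mathcal I_t:=\mathbb E[C^2C'^2\,T\Delta_t^{-\beta}]$. Note that $\mathcal I_t\le t^{-\beta}$, which is integrable in $t$.

**Step 2: a lower bound for $\mathcal I_t$.** Let $I$ be an interval and $p:=\rho_t(I)$. The measure
$$\varsigma(A):=\mathbb E\big[C^2\mathbf 1_{\{X_t\in I\}}\mathbf 1_{\{S\in A\}}\big]$$
has mass $p$ and density at most $1$. For every $s$, it therefore gives mass at least $p/2$ to $\{s':|s-s'|\ge p/4\}$. Hence $\iint|s-s'|\,d\varsigma\,d\varsigma\ge p^3/8$. Since $\Delta_t\le|I|$ when $X_t,X_t'\in I$, every family of disjoint intervals satisfies
$$\mathcal I_t\ge\frac18\sum_I\rho_t(I)^3|I|^{-\beta}.\tag{A.1}$$

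**Step 3: the repulsion.** By (4.3) and $\Delta_0\le2\Delta_t\le2$,
$$\frac d{dt}\iint G(|a-a'|)\,d\rho_t\,d\rho_t=\mathbb E\big[C^2C'^2G'(\Delta_t)(T-\Delta_0)\big]\le2-\frac{2\alpha}e\,\mathcal I_t.\tag{A.2}$$
The random variable inside the expectation is bounded in modulus by $t^{-\beta}+2$. This justifies the differentiation and allows us to integrate from $t=0$.

**Step 4: the traps.** Put $p_i:=\rho_t(I_i)$. The function $\psi_i$ is supported in $I_i$, is bounded by $2\ell_i^{1/2-\beta/4}$, and has Lipschitz constant $2\ell_i^{-1/2-\beta/4}$. Thus $t\mapsto(\int\psi_i\,d\rho_t)^2$ is Lipschitz, and for a.e. $t$ and every $\delta>0$,
$$\Big|\frac d{dt}\Big(\int\psi_i\,d\rho_t\Big)^2\Big|\le8\ell_i^{-\beta/2}p_i^2\le8\delta\,\ell_i^{-\beta}p_i^3+8\delta^{-2}\ell_i^{\beta/2}.$$
The second inequality follows by distinguishing whether or not $p_i\ge\ell_i^{\beta/2}/\delta$.

By (A.1), $\sum_i\ell_i^{-\beta}p_i^3\le32\,\mathcal I_t$. Choosing $\delta:=\alpha/(256e)$ and using $\sum_i\ell_i^{\beta/2}<\infty$, we get
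$$\sum_i\Big|\frac d{dt}\Big(\int\psi_i\,d\rho_t\Big)^2\Big|\le\frac\alpha e\,\mathcal I_t+C'_\alpha,\tag{A.3}$$
where $C'_\alpha$ depends only on $\alpha$.

**Step 5: conclusion.** Integrate (A.2), and integrate (A.3) term by term. In view of (4.4),
$$\mathcal J(\nu)-\mathcal J(\nu_t)\ge\int_0^t\Big(\frac\alpha{2e}\,\mathcal I_s-C_\alpha\Big)ds,\qquad C_\alpha:=1+\tfrac12C'_\alpha .$$
If $s\le r$ and $X\le r$, then $X_s\le2r$. Applying (A.1) to the single interval $[0,2r]$ therefore gives $\mathcal I_s\ge\frac18\rho([0,r])^3(2r)^{-\beta}$ for $0<s\le r$. Since $\mathcal W_2(\nu,\nu_t)\le t$, dividing by $t$ and letting $t\to0$ proves the lemma. ∎
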